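\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the convergence rates of the\\ double smoothing technique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Bo\c t and Hendrich established four convergence rates for the double smoothing technique, depending on the properties of the two functions in the primal objective. We derive all four, for the same algorithm and the same parameters, from one elementary estimate. It shows that, at an arbitrary point, the gradient of the regularized dual objective controls the dual error, the primal error and the infeasibility together. The bounds on the iterates and on the regularized dual solution used in earlier proofs are not needed, and the four settings no longer require separate arguments.

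\section{Introduction}\label{sec:intro}

This note concerns the convex optimization problem
\[
(P)\qquad \inf_{x\in\h}\{f(x)+g(Ax)\},
\]
in which $\h$ is a real Hilbert space, $f$ has a bounded effective domain, $g$ is strongly convex and $A:\h\to\R^m$ is linear and continuous. The double smoothing technique of Devolder, Glineur and Nesterov \cite{DGN}, carried over to Fenchel duality in \cite{BH13}, makes the dual objective smooth and strongly convex by means of two quadratic terms and minimizes it by a fast gradient method. Bo\c t and Hendrich \cite{BH} proved that $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations yield an $\epsilon$-optimal dual point. From this point one reads off a pair $(x,y)$ for which $\|Ax-y\|$ and the error in $f(x)+g(y)$ are $O(\epsilon)$. The count drops to $O(\frac1{\sqrt\epsilon}\ln\frac1\epsilon)$ if $f$ is strongly convex or $g$ has a Lipschitz continuous gradient, and to $O(\ln\frac1\epsilon)$ if both hold. This is the result we reprove.

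The proof in \cite{BH} follows \cite{DGN}. It treats the dual error, the infeasibility and the primal error in three successive arguments. Each of them uses an estimate for the minimizer $p_{DS}^*$ of the regularized dual objective and the bound
\begin{equation}\label{eq:old}
\|p_k-p_{DS}^*\|\le\|p_0-p_{DS}^*\|
\end{equation}
on the iterates. The first two arguments are then adapted to each special case. The shortest analysis of this scheme known to us is that of Gasnikov, Gasnikova, Nesterov and Chernov \cite[Lemmas 1 and 3--5]{GGNC}, for a strongly convex objective under equality constraints. They bound the primal error from above by expanding the squared norm of the regularized gradient, but for the infeasibility they still use \eqref{eq:old} and a bound on $p_{DS}^*$. Bounds on the iterates also enter the case-by-case treatment of linearly constrained problems in \cite{ULGN} and the primal estimates in \cite{KF}. Rates without the logarithmic factor are known for other algorithms \cite{AGDTC,TFC}.

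We expand the same square as \cite{GGNC}, but around a dual solution $p^*$ instead of the origin. The cross term is then, up to the smoothing error, an upper bound for a duality gap. It therefore bounds both objective errors. It is also almost nonnegative, and this bounds the infeasibility. The argument applies at every point, so it needs no information about the iterates other than the size of the gradient.

The ingredients have precedents. Recovering primal solutions from small dual gradients is the idea of \cite{DGN,Nes12}. Testing against $p^*$ to obtain error bounds that do not depend on the algorithm appears in \cite[Lemma 1]{TFC}, where a smoothed gap takes the place of our gradient. The use of the sign of the cross term is familiar from the classical estimates for Yosida approximations \cite[Chapter II]{Brezis}. Our contribution is to combine these into a single estimate that covers all the cases in \cite{BH}.

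Section \ref{sec:prelim} fixes the assumptions and lists the facts we quote. Section \ref{sec:DS} describes the two regularizations and proves the estimate. In Section \ref{sec:solving} we deduce the convergence rates and pass to an optimal solution of $(P)$.

\section{Preliminaries on conjugate functions and the dual problem}\label{sec:prelim}

For a proper function $h$ on a Hilbert space with values in $\R\cup\{+\infty\}$, we write $\dom h$ for its \emph{effective domain}, $\partial h$ for its \emph{subdifferential} and $h^*(q)=\sup_x\{\ip{q}{x}-h(x)\}$ for its \emph{conjugate}. By definition, $h(x)+h^*(q)\ge\ip{q}{x}$, which is the \emph{Young--Fenchel inequality}. For $\gamma\ge0$ we call $h$ \emph{$\gamma$-strongly convex} if $h-\frac\gamma2\|\cdot\|^2$ is convex, so that $\gamma=0$ means ordinary convexity. We use three textbook facts (see \cite[Theorem 18.15]{BC} and \cite[Section 2.1]{Nes04}).

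\begin{itemize}
\item[(F1)] Let $\gamma>0$. If $h$ is proper, lower semicontinuous and $\gamma$-strongly convex, then $h^*$ is finite and differentiable, $\nabla h^*$ is $\frac1\gamma$-Lipschitz continuous, and $\nabla h^*(q)$ is the unique point at which the supremum defining $h^*(q)$ is attained. If $h$ is finite, convex and differentiable with $\frac1\gamma$-Lipschitz continuous gradient, then $h^*$ is $\gamma$-strongly convex.
\item[(F2)] If $h:\R^m\to\R$ is $\gamma$-strongly convex, $\gamma\ge0$, and $\xi\in\partial h(p)$, then $h(q)\ge h(p)+\ip{\xi}{q-p}+\frac\gamma2\|q-p\|^2$ for all $q$.
\item[(F3)] If $h:\R^m\to\R$ is convex with $L$-Lipschitz continuous gradient, then $\|\nabla h(p)\|^2\le 2L(h(p)-\inf h)$ for all $p$.
\end{itemize}

Our \emph{standing assumptions} are those of \cite{BH}. The functions $f:\h\to\R\cup\{+\infty\}$ and $g:\R^m\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, $g$ is $\mu$-strongly convex with $\mu>0$, and $A(\dom f)\cap\dom g\neq\emptyset$. There is a number $D_f>0$ with $\frac12\|x\|^2\le D_f$ on $\dom f$. Finally, the Fenchel dual problem
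\[
(D)\qquad -\inf_{p\in\R^m}\theta(p),\qquad \theta(p):=f^*(A^*p)+g^*(-p),
\]
has an optimal solution $p^*$, and a number $R>0$ with $\|p^*\|\le R$ is known. By the Young--Fenchel inequality, the optimal values satisfy $-\theta(p^*)=v(D)\le v(P)$.

To treat all cases at once, we fix $\alpha,\beta\ge0$ such that
\[
f\ \text{is $\alpha$-strongly convex}\qquad\text{and}\qquad g^*\ \text{is $\beta$-strongly convex}.
\]
The choice $\alpha=\beta=0$ is always possible. By (F1), a value $\beta>0$ is admissible when $g$ is everywhere differentiable with $\frac1\beta$-Lipschitz continuous gradient.

\section{Double smoothing and the main estimate}\label{sec:DS}

\subsection{First smoothing}

Choose $\rho\ge0$ with $\alpha+\rho>0$; the value $\rho=0$ means that this step is skipped. Following \cite{Nes05}, set $f_\rho:=f+\frac\rho2\|\cdot\|^2$ and $\theta_\rho(p):=f_\rho^*(A^*p)+g^*(-p)$. By (F1), the points
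\[
x_p:=\argmin_{x\in\h}\{f_\rho(x)-\ip{p}{Ax}\}\in\dom f,\qquad
y_p:=\argmin_{y\in\R^m}\{g(y)+\ip{p}{y}\}\in\dom g
\]
(called $x_{f,p}$ and $x_{g,p}$ in \cite{BH}) are well defined, $\nabla\theta_\rho(p)=Ax_p-y_p$, and
\begin{equation}\label{eq:value}
\theta_\rho(p)=\ip{p}{Ax_p-y_p}-f_\rho(x_p)-g(y_p).
\end{equation}
Conjugating the inequalities $f\le f_\rho\le f+\rho D_f$ gives
\begin{equation}\label{eq:sandwich}
\theta_\rho\le\theta\le\theta_\rho+\rho D_f .
\end{equation}
In particular, $\theta$ is finite everywhere.

\subsection{Second smoothing}

Choose $\kappa\ge0$ with $\beta+\kappa>0$, and set $\theta_{\rho,\kappa}:=\theta_\rho+\frac\kappa2\|\cdot\|^2$. This function is $\sigma$-strongly convex and, by (F1), its gradient $\nabla\theta_{\rho,\kappa}(p)=Ax_p-y_p+\kappa p$ is $L$-Lipschitz continuous, where
\[
\sigma:=\beta+\kappa,\qquad L:=\frac{\|A\|^2}{\alpha+\rho}+\frac1\mu+\kappa .
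\]

\subsection{One estimate for the three errors}

With a point $p\in\R^m$ we associate the residual $r$, the dual error $d$, and the primal error $s$ measured by the Lagrangian at $p^*$:
\[
r:=Ax_p-y_p,\qquad d:=\theta(p)-\theta(p^*),\qquad s:=f(x_p)+g(y_p)-\ip{p^*}{r}-v(D).
\]

\begin{proposition}\label{prop:key}
Let $p\in\R^m$ be arbitrary and $z:=\nabla\theta_{\rho,\kappa}(p)-\kappa p^*$. Then $d,s\ge0$,
\[
\max\{d,s\}\le\rho D_f+\frac{\|z\|^2}{4\kappa+2\beta}
\qquad\text{and}\qquad
\|r\|^2\le\|z\|^2+2\kappa\rho D_f .
\]
\end{proposition}

\begin{proof}
Put $u:=p-p^*$, so that $z=r+\kappa u$. By \eqref{eq:value}, \eqref{eq:sandwich} and $f\le f_\rho$ we have $\theta(p)\le\ip{p}{r}-f(x_p)-g(y_p)+\rho D_f$. Since $v(D)=-\theta(p^*)$, this reads
\begin{equation}\label{eq:gap}
d+s\le\rho D_f+\ip{u}{r}.
\end{equation}
Both $d$ and $s$ are at least $\frac\beta2\|u\|^2$. For $d$, this is (F2) for $\theta$ at its minimizer $p^*$. For $s$, we insert $g(y_p)=-\ip{p}{y_p}-g^*(-p)$ and obtain
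\begin{equation}\label{eq:split}
s=\big[f(x_p)+f^*(A^*p^*)-\ip{A^*p^*}{x_p}\big]+\big[g^*(-p^*)-g^*(-p)-\ip{y_p}{u}\big].
\end{equation}
The first bracket is nonnegative by the Young--Fenchel inequality. The second is at least $\frac\beta2\|u\|^2$ by (F2), because $y_p=\nabla g^*(-p)$. Hence \eqref{eq:gap} gives
\[
\max\{d,s\}\le\rho D_f+\ip{u}{r}-\tfrac\beta2\|u\|^2
=\rho D_f+\ip{u}{z}-\big(\kappa+\tfrac\beta2\big)\|u\|^2
\le\rho D_f+\frac{\|z\|^2}{4\kappa+2\beta},
\]
where the last step maximizes over $u$. It also gives $\ip{u}{r}\ge-\rho D_f$, and so
\[
\|z\|^2=\|r+\kappa u\|^2\ge\|r\|^2+2\kappa\ip{u}{r}\ge\|r\|^2-2\kappa\rho D_f .\qedhere
\]
\end{proof}

\section{Solving the dual and the primal problem}\label{sec:solving}

\subsection{The fast gradient method}

The algorithm of \cite{BH} starts from $w_0=p_0=0$ and computes, for $k\ge0$,
\begin{equation}\label{eq:fgm}
p_{k+1}:=w_k-\frac1L\nabla\theta_{\rho,\kappa}(w_k),\qquad
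w_{k+1}:=p_{k+1}+\frac{\sqrt L-\sqrt\sigma}{\sqrt L+\sqrt\sigma}\,(p_{k+1}-p_k).
\end{equation}
Like \cite{BH}, we quote its textbook rate \cite[Theorem 2.2.3 and scheme (2.2.11)]{Nes04}. Applied to a $\sigma$-strongly convex function $h:\R^m\to\R$ with $L$-Lipschitz continuous gradient and minimizer $\hat p$, the scheme satisfies
\[
h(p_k)-h(\hat p)\le\Big(h(p_0)-h(\hat p)+\frac\sigma2\|p_0-\hat p\|^2\Big)e^{-k\sqrt{\sigma/L}}\qquad\forall k\ge0 .
\]
By (F2), the bracket is at most $2(h(p_0)-h(\hat p))$. By \eqref{eq:sandwich},
\[
\theta_{\rho,\kappa}(0)-\min\theta_{\rho,\kappa}\le\Delta:=\theta(0)-\theta(p^*)+\rho D_f .
\]
Together with (F3), this yields
\begin{equation}\label{eq:rate}
\frac1{2L}\|\nabla\theta_{\rho,\kappa}(p_k)\|^2\le\theta_{\rho,\kappa}(p_k)-\min\theta_{\rho,\kappa}\le2\Delta\,e^{-k\sqrt{\sigma/L}}\qquad\forall k\ge0 .
\end{equation}

\subsection{Convergence of the objective values and of the residual}

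\begin{theorem}\label{thm:main}
Let $\epsilon>0$, and let $\rho,\kappa\ge0$ satisfy $\alpha+\rho>0$, $\beta+\kappa>0$ and
\begin{equation}\label{eq:param}
\rho D_f\le\frac\epsilon2,\qquad \rho D_f+\kappa R^2\le\epsilon .
\end{equation}
Put $\eta:=\min\{\frac12\sqrt{\sigma\epsilon},\frac\epsilon R\}$. Then every $p\in\R^m$ with $\|\nabla\theta_{\rho,\kappa}(p)\|\le\eta$ satisfies
\begin{equation}\label{eq:goal}
\theta(p)-\theta(p^*)\le\epsilon,\qquad
\|Ax_p-y_p\|\le\frac{2\epsilon}R,\qquad
|f(x_p)+g(y_p)-v(D)|\le3\epsilon .
\end{equation}
In particular, with the convention $\ln0=-\infty$, the iterate $p_k$ of \eqref{eq:fgm} satisfies \eqref{eq:goal} whenever
\begin{equation}\label{eq:count}
k\ge\sqrt{\frac L\sigma}\,\ln\frac{4L\Delta}{\eta^2}.
\end{equation}
\end{theorem}

\begin{proof}
In Proposition \ref{prop:key} we have $\|z\|^2\le2\eta^2+2\kappa^2R^2$. By \eqref{eq:param}, $\rho D_f+\frac12\kappa R^2\le\frac34\epsilon$ and $\kappa\le\epsilon/R^2$. Therefore
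\[
\max\{d,s\}\le\rho D_f+\frac{\kappa R^2}2+\frac{\eta^2}\sigma\le\epsilon,
\qquad
\|r\|^2\le2\eta^2+2\kappa(\kappa R^2+\rho D_f)\le\frac{4\epsilon^2}{R^2},
\]
and $|f(x_p)+g(y_p)-v(D)|=|s+\ip{p^*}{r}|\le\epsilon+R\|r\|\le3\epsilon$. The last assertion follows from \eqref{eq:rate}.
\end{proof}

\subsection{The four convergence rates}

The table lists the parameters chosen in \cite{BH}. Case (a) is the general one. In (b) the function $f$ is strongly convex, in (c) the function $g$ has a Lipschitz continuous gradient, and in (d) both hold.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcccc}
\toprule
& case & $\rho$ & $\kappa$ & $L/\sigma$ & iterations\\
\midrule
(a) & $\alpha=\beta=0$ & $\frac{\epsilon}{3D_f}$ & $\frac{2\epsilon}{3R^2}$ &
$\frac{9\|A\|^2D_fR^2}{2\epsilon^2}+\frac{3R^2}{2\mu\epsilon}+1$ & $O\big(\frac1\epsilon\ln\frac1\epsilon\big)$\\
(b) & $\alpha>0=\beta$ & $0$ & $\frac{\epsilon}{R^2}$ &
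$\big(\frac{\|A\|^2}{\alpha}+\frac1\mu\big)\frac{R^2}{\epsilon}+1$ & $O\big(\frac1{\sqrt\epsilon}\ln\frac1\epsilon\big)$\\
(c) & $\alpha=0<\beta$ & $\frac{\epsilon}{2D_f}$ & $0$ &
$\frac{2\|A\|^2D_f}{\beta\epsilon}+\frac1{\beta\mu}$ & $O\big(\frac1{\sqrt\epsilon}\ln\frac1\epsilon\big)$\\
(d) & $\alpha,\beta>0$ & $0$ & $0$ &
$\frac{\|A\|^2}{\alpha\beta}+\frac1{\beta\mu}$ & $O\big(\ln\frac1\epsilon\big)$\\
\bottomrule
\end{tabular}
\end{center}

Every row satisfies \eqref{eq:param}. In every row, $L=O(\epsilon^{-1})$, $\eta^{-2}=O(\epsilon^{-2})$ and $\Delta=O(1)$ as $\epsilon\downarrow0$. The logarithm in \eqref{eq:count} is thus at most $O(\ln\frac1\epsilon)$, and the last column follows. This proves the rates of \cite{BH}, with $3\epsilon$ in place of the primal accuracy $2(2\sqrt2+1)\epsilon$ obtained there.

\begin{remark}
The explicit bounds given in \cite{BH} for the dual error and for the gradient separately are recovered as well. By \eqref{eq:sandwich} we have $\theta\le\theta_{\rho,\kappa}+\rho D_f$ and $\min\theta_{\rho,\kappa}\le\theta(p^*)+\frac\kappa2R^2$, so \eqref{eq:rate} gives
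\[
\theta(p_k)-\theta(p^*)\le\rho D_f+\tfrac\kappa2R^2+2\Delta e^{-k\sqrt{\sigma/L}} .
\]
This is at most $\epsilon$ once $k\ge\sqrt{L/\sigma}\,\ln(c\Delta/\epsilon)$, with $c=6,4,4,2$ in (a)--(d). These counts are at most half of those in \cite{BH} in (a) and (b), and equal to them in (c) and (d). Similarly, Proposition \ref{prop:key} and \eqref{eq:rate} give
\[
\|\nabla\theta_\rho(p_k)\|\le2\sqrt{L\Delta}\,e^{-\frac k2\sqrt{\sigma/L}}+\sqrt{\kappa^2R^2+2\kappa\rho D_f}.
\]
In each case this is the bound of \cite{BH} with its constant term halved; that term vanishes in (c) and (d).
\end{remark}

\subsection{Passing to an optimal primal solution}\label{sec:limit}

Let $\epsilon_n\downarrow0$ and, in any of the four cases, let $(\bar x_n,\bar y_n)$ be a pair $(x_p,y_p)$ provided by Theorem \ref{thm:main} for $\epsilon=\epsilon_n$. The sequence $(\bar x_n)$ lies in the bounded set $\dom f$, so it has weakly convergent subsequences. Let $\bar x_{n_l}\rightharpoonup\bar x$ be any of them. Then $A\bar x_{n_l}\to A\bar x$ in $\R^m$, and $\bar y_{n_l}\to A\bar x$ by \eqref{eq:goal}. Convex lower semicontinuous functions are weakly lower semicontinuous, so
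\[
v(P)\le f(\bar x)+g(A\bar x)\le\liminf_{l\to\infty}\{f(\bar x_{n_l})+g(\bar y_{n_l})\}\overset{\eqref{eq:goal}}{=}v(D)\le v(P).
\]
Hence $\bar x$ solves $(P)$. The same chain proves $v(P)=v(D)$, so the last inequality in \eqref{eq:goal} measures the distance to the optimal primal value.

\begin{remark}
In (b) and (d) the set $\dom f$ may be unbounded. Indeed, $D_f$ enters the estimates only through the product $\rho D_f$, which can be read as $0$ when $\rho=0$. The sequence $(\bar x_n)$ remains bounded: by \eqref{eq:split} and $s\le\epsilon_n$, it lies in a sublevel set of the strongly convex function $f-\ip{A^*p^*}{\cdot}$.
\end{remark}

\section{Conclusions}

The convergence theory of the double smoothing technique reduces to the gap inequality \eqref{eq:gap} and the standard rate of the fast gradient method. The four rates of \cite{BH} are four substitutions into \eqref{eq:count}. The proof also supplies the computable stopping rule $\|\nabla\theta_{\rho,\kappa}(p)\|\le\eta$, which guarantees \eqref{eq:goal} whichever method produced $p$.

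\end{document}
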